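\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\real}{\mathbb{R}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\dnorm}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tran}{^{\mathsf T}}

\title{Optimal quasi-Monte Carlo quasi-Newton\\ for mean field variational Bayes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean field variational Bayes fits a Gaussian with independent coordinates to a posterior on $\real^d$. We show that the cost of computing the best fit is governed by its own Kullback--Leibler error $\Delta$. Consider log-concave posteriors whose curvature is bounded above on the coordinate scale and varies in space by a bounded factor. For $1\le\varepsilon\le\Delta\le d$, the worst case number of gradient evaluations needed to come within $\varepsilon$ of the best evidence lower bound is $\Delta+\sqrt{d\Delta}/\varepsilon$, up to logarithmic factors. No bound on the smallest eigenvalue of the Hessian is needed. The upper bound is attained by randomized quasi-Monte Carlo sampling together with a quasi-Newton method that stores at most $7\Delta$ update vectors. With $n$ points per step, the square root of the divergence exceeds its minimum by about $\sqrt d/n$ in every dimension, where plain Monte Carlo can leave $\sqrt{d/n}$. The lower bound holds for all adaptive randomized algorithms.
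\end{abstract}

\section{Introduction}

Let $p(x)\propto e^{-V(x)}$ be a posterior density on $\real^d$. Mean field Gaussian variational Bayes (VB) solves
\begin{align}\label{eq:vb}
\Delta=\min_{\theta=(\mu,\sigma)}F(\theta)\quad\text{where}\quad F(\theta)=\KL(q_\theta\,\|\,p),\quad q_\theta=\dnorm(\mu,\diag(\sigma^2)).
\end{align}
We call $\Delta$ the approximation error. The optimality gap $F(\theta)-\Delta$ is the amount by which the evidence lower bound (ELBO) at $\theta$ falls short of its maximum. The gradient of $F$ is an integral over $\real^d$, and it is usually estimated from evaluations of $\nabla V$ at Monte Carlo (MC) points.

This computation is slowed by sampling noise and by ill-conditioning. Liu and Owen (2021) proposed to treat the first with randomized quasi-Monte Carlo (RQMC) and the second with a limited memory quasi-Newton method. Their experiments favor the combination, even with $d=100$ and as few as $8$ points per step. Their theory does not account for that success. It bounds the gap in terms of a gradient variance, and the RQMC rates for that variance are asymptotic in the sample size for fixed $d$. It also uses the quasi-Newton matrix only through bounds on its eigenvalues, so the guarantee is best when that matrix is the identity.

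We show that both devices work in high dimensions, and that $\Delta$ controls both. The part of the gradient that stratified sampling cannot integrate accurately is small when $\Delta$ is small. The number of directions that a quasi-Newton method has to learn is at most a multiple of $\Delta$. The two facts have the same proof: if either failed, we could modify the variational distribution so as to make its divergence from $p$ negative.

Our main result is that the gradient complexity of \eqref{eq:vb}, over the class of posteriors in Section~\ref{sec:theory} and for $1\le\varepsilon\le\Delta\le d$, is
\begin{align}\label{eq:main}
\Delta+\frac{\sqrt{d\Delta}}{\varepsilon}
\end{align}
up to logarithmic factors. The first term pays for learning the curvature and the second for integration. An RQMC quasi-Newton algorithm attains \eqref{eq:main}, and no algorithm improves either term by more than logarithmic factors. For example, when $\Delta$ is of order $\log d$, coming within one nat of the best ELBO takes about $\sqrt d$ evaluations.

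The closest guarantees that we know are those of Kim et al.\ (2025) and Kim, Ma and Gardner (2024). The first gives order $d\log(d)/\varepsilon$ evaluations times a power of the condition number, whatever the value of $\Delta$. The second adapts to the quality of the fit, but it measures that quality by a Fisher divergence and it also depends polynomially on the condition number. We know of no earlier sharp bound in terms of $\Delta$.

Section~\ref{sec:optim} describes the quasi-Newton method and reviews related work. Section~\ref{sec:rqmc} states what we need from the sample points and gives the full algorithm. Section~\ref{sec:theory} has the results. Theorem~\ref{thm:var} bounds the gradient variance by the objective itself, Theorem~\ref{thm:upper} bounds the optimality gap, and Theorem~\ref{thm:lower} gives the lower bounds. Section~\ref{sec:vb} evaluates $\Delta$ in two models and Section~\ref{sec:discuss} discusses limitations. All proofs are in the appendix.

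\section{Quasi-Newton optimization}\label{sec:optim}

We write $|\cdot|$ for the Euclidean norm and $\circ$ for the coordinatewise product. Squares, square roots and quotients of vectors are coordinatewise too. With $z\sim\dnorm(0,I)$,
\[
F(\theta)=U(\theta)-\sum_{j=1}^d\log\sigma_j+\text{constant},\qquad U(\theta)=\e V(\mu+\sigma\circ z).
\]
The reparameterization gradient from points $z_1,\dots,z_n$ is $\bar g=(\bar g_\mu,\bar g_\sigma)$, where
\begin{align}\label{eq:grad}
\bar g_\mu=\frac1n\sum_{i=1}^n\nabla V(\mu+\sigma\circ z_i),\qquad
\bar g_\sigma=\frac1n\sum_{i=1}^nz_i\circ\nabla V(\mu+\sigma\circ z_i).
\end{align}
It is unbiased for $\nabla U(\theta)$ when each $z_i\sim\dnorm(0,I)$.

\subsection{A limited memory secant method}

Once the coordinates are on a common scale, $U$ is well conditioned in $\sigma$. Posterior correlations can still make it badly conditioned in $\mu$, so we want a Newton step for $\mu$. Given a gradient estimate $g$, we get one by approximately solving
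\[
\nabla V(\mu+w)-\nabla V(\mu)=-g
\]
for $w$. This equation involves no integral, so each secant pair costs one evaluation of $\nabla V$. The constant $\rho\ge1$ below comes from Assumption~\ref{ass:post}.

\medskip\noindent\textbf{Algorithm 1} (quasi-Newton direction). The inputs are $\mu$, $g$ and an integer $T$. Set $\eta=1/(4\rho)$, $W=I$, $w=0$ and $b=g$. Repeat the following $T$ times, stopping early if $b=0$, and then return $w$.

Compute $s=-\eta Wb$ and $y=\nabla V(\mu+w+s)-\nabla V(\mu+w)$, and carry out the first case that applies.
\begin{enumerate}
\item[(i)] If $y\tran Wy>s\tran y/\eta$, set $W\gets W-Wyy\tran W/(2y\tran Wy)$.
\item[(ii)] If $s\tran y<\eta^3\,b\tran Wb$, set $W\gets W+Wbb\tran W/(b\tran Wb)$.
\item[(iii)] Otherwise set $w\gets w+s$ and $b\gets b+y$.
\end{enumerate}

The matrix $W$ is an approximate inverse Hessian. It changes only when a trial step meets much more or much less curvature than it predicts. We store it as the identity plus a list of rank one terms. The algorithm uses at most $T+1$ evaluations of $\nabla V$.

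\subsection{Literature review}

Buchholz et al.\ (2018) analyzed stochastic gradient descent with RQMC for VB. Liu and Owen (2021) extended that analysis to quasi-Newton steps. They follow Byrd et al.\ (2016) in gathering curvature information separately from the gradient estimate, and so do we. Our proximal step for $\sigma$, and the transfer of smoothness and convexity from $V$ to $U$, follow Domke (2020) and Domke et al.\ (2023).

Kim et al.\ (2025) prove a mean field bound whose explicit dependence on dimension is $\log d$. It is multiplied by a normalized trace of the optimal covariance, which is of order $d$ for a fixed condition number; see the comparison in Kim et al.\ (2026). Kim, Ma and Gardner (2024) bound the variance of the control variate estimator of Roeder et al.\ (2017) using a Fisher divergence. The log-Sobolev inequality bounds $\KL$ by a Fisher divergence, and we need the opposite direction. Eldan (2018) and Eldan and Ledoux (2019) give reverse inequalities under a different hypothesis of low gradient complexity. Ours comes from a one step descent estimate of the kind used by Korba et al.\ (2020).

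Our analysis of Algorithm 1 uses the trace and log determinant potential of Byrd and Nocedal (1989). Kaporin (1994) bounds conjugate gradient iterations by a closely related quantity, and Rodomanov and Nesterov (2021) use log determinants to obtain local superlinear rates. Jiang et al.\ (2023) also update the Hessian approximation only after a rejected step. What we add is a bound on the initial potential by $2\Delta$ for non-Gaussian posteriors, together with an update that tolerates a Hessian varying by a constant factor.

Park et al.\ (2026) prove a query lower bound for Gaussian variational inference in terms of the condition number. Our bounds are in terms of $d$ and $\Delta$. One uses a Gaussian random field and an inequality of Vyb\'iral (2020). The other adapts the Wishart argument of Braverman et al.\ (2020).

\section{Scrambled net sampling}\label{sec:rqmc}

Let $\Phi$ be the standard normal distribution function. We map RQMC points in $[0,1]^d$ to $\real^d$ by applying $\Phi^{-1}$ to each coordinate. We use three properties of the result.

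\begin{assumption}\label{ass:pts}
The points $z_1,\dots,z_n$, with $n\ge2$, satisfy the following.
\begin{enumerate}
\item[(a)] Uniformity. Each $z_i\sim\dnorm(0,I)$.
\item[(b)] Stratified margins. For each $j$, the sorted values of $\Phi(z_{1j}),\dots,\Phi(z_{nj})$ are independent and uniform on the intervals $[(i-1)/n,i/n)$, $i=1,\dots,n$.
\item[(c)] Bounded gain. For some $\Gamma\ge1$ and every square integrable $f$,
\[
\var\Bigl(\frac1n\sum_{i=1}^nf(z_i)\Bigr)\le\frac\Gamma n\var(f(z_1)).
\]
\end{enumerate}
\end{assumption}

Sobol' points with nested uniform scrambling and $n$ a power of two have these properties (Owen, 1997), though their $\Gamma$ can be exponential in $d$. A Latin hypercube sample (McKay et al., 1979) is a scrambled $(0,1,d)$-net in base $n$. It has $\Gamma=n/(n-1)\le2$ in every dimension (Owen, 1997), and we use it for our complexity results. The observation that such samples nearly remove the additive part of an integrand is due to Stein (1987).

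Let $\Theta=\real^d\times[\rho^{-1/2},1]^d$.

\medskip\noindent\textbf{Algorithm 2} (RQMC quasi-Newton). The inputs are $\theta_0\in\Theta$ and integers $n$, $T$ and $K$. Set $\alpha=1/(4\rho)$. For $k=0,\dots,K-1$:
\begin{enumerate}
\item Draw a new independent sample satisfying Assumption~\ref{ass:pts} and compute $\bar g$ at $\theta_k$ from \eqref{eq:grad}.
\item Get $w$ from Algorithm 1 with inputs $\mu_k$, $\bar g_\mu$ and $T$. Set $\mu_{k+1}=\mu_k+\alpha w$.
\item Put $\tilde\sigma=\sigma_k-\alpha\bar g_\sigma$. Let $\sigma_{k+1}$ be $(\tilde\sigma+\sqrt{\tilde\sigma^2+4\alpha})/2$ with each coordinate clipped to $[\rho^{-1/2},1]$.
\end{enumerate}
The total cost is at most $K(n+T+1)$ evaluations of $\nabla V$.

\section{Theoretical guarantees}\label{sec:theory}

\begin{assumption}\label{ass:post}
The potential $V$ is twice continuously differentiable. For a known $\rho\ge1$ and an unknown positive definite $H$, the following hold at every $x$.
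\begin{enumerate}
\item[(a)] Stable curvature. $H\preccurlyeq\nabla^2V(x)\preccurlyeq\rho H$.
\item[(b)] Common scale. $H_{jj}\ge1$ for all $j$, and $\nabla^2V(x)\preccurlyeq\rho I$.
\end{enumerate}
\end{assumption}

The usual hypothesis $cI\preccurlyeq\nabla^2V\preccurlyeq LI$ is, after rescaling, the case $H=I$ and $\rho=L/c$. Assumption~\ref{ass:post} is weaker, because the eigenvalues of $H$ may be arbitrarily close to zero with $\rho$ fixed. We measure parameter changes and gradients in the dual norms
\[
\|(u,v)\|^2=u\tran Hu+|v|^2\quad\text{and}\quad\|(u,v)\|_*^2=u\tran H^{-1}u+|v|^2.
\]
Throughout, $\ell=1+\log n$. From here on $c$, $C$, $C_0$, $C_1,\dots$ are positive absolute constants, and $c$ and $C$ may change from line to line.

\begin{theorem}[Gradient variance]\label{thm:var}
Under Assumptions~\ref{ass:pts} and~\ref{ass:post}, there is an absolute $C_0\ge1$ such that for every $\theta\in\Theta$,
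\[
\e\|\bar g-\nabla U(\theta)\|_*^2\le C_0\Gamma\rho^2\Bigl(\frac{\ell}{n}\bigl(F(\theta)+\sqrt{dF(\theta)}\bigr)+\frac{\ell^2d}{n^2}\Bigr).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{sec:pfvar}.\end{proof}

\begin{theorem}[Convergence of the optimality gap]\label{thm:upper}
Under Assumptions~\ref{ass:pts} and~\ref{ass:post}, suppose that
\[
M:=256\,C_0\Gamma\rho^3\,\frac{\ell}{n}\le1\quad\text{and}\quad T\ge128\rho^2(\Delta+1+\log\rho).
\]
Then Algorithm 2 satisfies
\begin{align}\label{eq:upper}
\e F(\theta_K)-\Delta\le\Bigl(1-\frac1{128\rho^2}\Bigr)^K(F(\theta_0)-\Delta)+M\bigl(\Delta+\sqrt{d\Delta}\bigr)+2M^2d
\end{align}
for all $K\ge1$. Each call to Algorithm 1 makes at most $7\Delta$ rank one updates.
\end{theorem}
\begin{proof}See Appendix~\ref{sec:pfupper}.\end{proof}

\begin{remark}
The condition on $n$ does not involve $d$ when $\Gamma\le2$. Taking square roots in \eqref{eq:upper} gives
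\[
\limsup_{K\to\infty}\sqrt{\e F(\theta_K)}\le(1+M)\sqrt\Delta+2M\sqrt d.
\]
Since $M=O(\log(n)/n)$, the root divergence approaches its minimum at a quasi-Monte Carlo rate, with a single power of $\log n$ in every dimension. Only two derivatives of $V$ are used.
\end{remark}

\begin{remark}\label{rem:plain}
When $H=I$, the same proof allows $w=-\bar g_\mu$ in place of Algorithm 1. So \eqref{eq:upper} also covers ordinary proximal gradient descent with RQMC under the usual hypothesis. It fails with MC points. For $V(x)=|x|^2/2$ and $\rho=1$, that method has $\mu_{k+1}=\frac34\mu_k-\frac1{4n}\sum_iz_i$. Then $\e F(\theta_K)\ge d/(32n)$ although $\Delta=0$.
\end{remark}

\begin{remark}
For general $H$, the quasi-Newton direction matters. Let $V$ be quadratic on $\real^2$ with $H_{11}=H_{22}=1$ and $H_{12}=1-\lambda$ for small $\lambda>0$. We may take $\rho=2$, and $e^{-2\Delta}=\lambda(2-\lambda)$. Gradient descent with a constant step size needs of order $1/\lambda\ge e^{2\Delta}$ steps, whereas $T$ is linear in $\Delta$.
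\end{remark}

For the lower bounds, let $\mathcal C(d,D)$ be the set of potentials on $\real^d$ that satisfy Assumption~\ref{ass:post} with $\rho=10$, have $\Delta\le D$, and have $F(\theta_0)\le d^6$ at $\theta_0=(0,\mathbf 1)$. An $N$-query algorithm, for $N\ge1$, observes $V$ and $\nabla V$ at up to $N$ points and returns some $\hat\theta=(\hat\mu,\hat\sigma)$. It may be adaptive and randomized, and it has unlimited memory and computation.

\begin{theorem}[Lower bounds]\label{thm:lower}
There are absolute constants $c>0$ and $d_0$ such that the following hold for every $d\ge d_0$ and every $N$-query algorithm.
\begin{enumerate}
\item[(a)] If $1\le D\le d/\log^4d$ and $N\le d/2$, then for some $V\in\mathcal C(d,D)$ with $I\preccurlyeq\nabla^2V\preccurlyeq2I$,
\[
\Pr\Bigl(F(\hat\theta)-\Delta\ge\frac cN\sqrt{\frac{dD}{\log d}}\,\Bigr)\ge\frac12.
\]
\item[(b)] If $D\le d$ and $N\le cD$, then $\Pr(F(\hat\theta)-\Delta\ge4D)\ge1/2$ for some quadratic $V\in\mathcal C(d,D)$.
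\end{enumerate}
\end{theorem}
\begin{proof}See Appendices~\ref{sec:pfa} and~\ref{sec:pfb}.\end{proof}

\begin{corollary}[Complexity of mean field VB]\label{cor:main}
Let $N^*$ be the least $N$ for which some $N$-query algorithm has $\e F(\hat\theta)-\Delta\le\varepsilon$ on all of $\mathcal C(d,D)$. For $d\ge d_0$, $1\le D\le d$ and $\sqrt{D/d}\le\varepsilon\le D$,
\[
c\Bigl(D+\frac{\sqrt{dD}}{\varepsilon\log^{5/2}d}\Bigr)\le N^*\le C\Bigl(D\log d+\frac{\sqrt{dD}}{\varepsilon}\log^2d\Bigr).
\]
Algorithm 2 with Latin hypercube samples attains the upper bound.
\end{corollary}
\begin{proof}See Appendix~\ref{sec:pfcor}.\end{proof}

\section{Variational Bayes examples}\label{sec:vb}

We evaluate the bounds for Gaussian versions of two models studied by Liu and Owen (2021). For a Gaussian posterior, scale the coordinates so that the precision matrix $H$ has unit diagonal. Then we may take $\rho=\lambda_{\max}(H)$, and $\Delta=-\frac12\log\det H$. The costs below omit logarithmic factors, including the logarithm of the initial gap.

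\subsection{Bayesian linear regression}

Take a standard normal prior, a known error variance, and an $m\times d$ design with independent $\dnorm(0,1)$ entries, where $m\ge2d$. With probability tending to one as $d\to\infty$, the eigenvalues of $H$ lie between two positive absolute constants. On that event $\Delta\le C\sum_{j\ne k}H_{jk}^2$. Since $\e H_{jk}^2\le1/m$, we have $\Delta=O(d^2/m)$ in probability. An expected gap of one nat therefore costs about $\sqrt d+d^{3/2}/\sqrt m$ gradient evaluations. The number of evaluations decreases as data accumulate.

\subsection{Crossed random effects}

Let $Y_{ij}\sim\dnorm(a_0+a_i+b_j,1)$ for $1\le i\le m_1$ and $1\le j\le m_2$, with independent standard normal priors on all $d=m_1+m_2+1$ effects. Each likelihood term involves three variables, so Cauchy--Schwarz gives $H\preccurlyeq3I$.

Before scaling, the precision matrix has eigenvalue $m_2+1$ on row contrasts and $m_1+1$ on column contrasts. Its other eigenvalues are $1$, $1$ and $(m_1+1)(m_2+1)$. Its determinant is therefore $(m_2+1)^{m_1}(m_1+1)^{m_2}$. Dividing by the product of its diagonal entries gives
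\[
\Delta=\tfrac12\log(1+m_1m_2).
\]
When $m_1=m_2$, the condition number of $H$ is of order $d$. Even so, Algorithm 2 comes within one nat of the best ELBO in about $\sqrt d$ gradient evaluations, storing $O(\log d)$ update vectors.

\section{Discussion}\label{sec:discuss}

For the posteriors considered here, the mean field approximation is cheaper to compute when it is more accurate, and the pairing of RQMC with quasi-Newton steps is optimal up to logarithmic factors.

Our constants are polynomial in $\rho$ and we have not optimized the power. Assumption~\ref{ass:post} allows arbitrarily weak directions, but it charges for very stiff directions and for curvature that varies greatly in space. The latter occurs in logistic regression with much data. We have analyzed a purpose-built update and make no claim about L-BFGS itself, and we report no experiments. The lower bound covers at most $d/2$ queries, so it leaves open the complexity for $\varepsilon<\sqrt{D/d}$.

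Other variance reductions may attain the same complexity. The control variate of Roeder et al.\ (2017) subtracts the additive term that we integrate by stratification, so Lemma~\ref{lem:fisher} is relevant to it too. However, it injects noise into the weak directions. For a Gaussian posterior scaled as in Section~\ref{sec:vb}, its one sample variance for $\mu$ at the optimum is $\tr(H^{-1})-d$ in the norm $\|\cdot\|_*$. That can be exponential in $\Delta$.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.}, 22:366--389.

Braverman, M., Hazan, E., Simchowitz, M., and Woodworth, B. (2020). The gradient complexity of linear regression. \emph{COLT}. arXiv:1911.02212.

Buchholz, A., Wenzel, F., and Mandt, S. (2018). Quasi-Monte Carlo variational inference. \emph{ICML}. arXiv:1807.01604.

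Byrd, R. H., Hansen, S. L., Nocedal, J., and Singer, Y. (2016). A stochastic quasi-Newton method for large-scale optimization. \emph{SIAM J. Optim.}, 26:1008--1031.

Byrd, R. H. and Nocedal, J. (1989). A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. \emph{SIAM J. Numer. Anal.}, 26:727--739.

Domke, J. (2020). Provable smoothness guarantees for black-box variational inference. \emph{ICML}. arXiv:1901.08431.

Domke, J., Gower, R. M., and Garrigos, G. (2023). Provable convergence guarantees for black-box variational inference. \emph{NeurIPS}.

Eldan, R. (2018). Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. \emph{Geom. Funct. Anal.}, 28. arXiv:1612.04346.

Eldan, R. and Ledoux, M. (2019). A dimension-free reverse logarithmic Sobolev inequality for low-complexity functions in Gaussian space. arXiv:1903.07093.

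Jiang, R., Jin, Q., and Mokhtari, A. (2023). Online learning guided curvature approximation: a quasi-Newton method with global non-asymptotic superlinear convergence. \emph{COLT}.

Kaporin, I. E. (1994). New convergence results and preconditioning strategies for the conjugate gradient method. \emph{Numer. Linear Algebra Appl.}, 1:179--210.

Kim, K., Fu, Q., Ma, Y.-A., Gardner, J. R., and Campbell, T. (2026). Stochastic gradient variational inference with Price's gradient estimator from Bures--Wasserstein to parameter space. arXiv:2602.18718.

Kim, K., Ma, Y.-A., Campbell, T., and Gardner, J. R. (2025). Nearly dimension-independent convergence of mean-field black-box variational inference. \emph{NeurIPS}. arXiv:2505.21721.

Kim, K., Ma, Y.-A., and Gardner, J. R. (2024). Linear convergence of black-box variational inference: should we stick the landing? \emph{AISTATS}. arXiv:2307.14642.

Korba, A., Salim, A., Arbel, M., Luise, G., and Gretton, A. (2020). A non-asymptotic analysis for Stein variational gradient descent. \emph{NeurIPS}.

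Liu, S. and Owen, A. B. (2021). Quasi-Monte Carlo quasi-Newton for variational Bayes. arXiv:2104.02865.

McKay, M. D., Beckman, R. J., and Conover, W. J. (1979). A comparison of three methods for selecting values of input variables in the analysis of output from a computer code. \emph{Technometrics}, 21:239--245.

Owen, A. B. (1997). Monte Carlo variance of scrambled net quadrature. \emph{SIAM J. Numer. Anal.}, 34:1884--1910.

Park, J. R., Jang, U., and Chen, Y. (2026). Acceleration and its limits in Gaussian variational inference. arXiv:2610.21020.

Rodomanov, A. and Nesterov, Y. (2021). New results on superlinear convergence of classical quasi-Newton methods. \emph{J. Optim. Theory Appl.}, 188:744--769.

Roeder, G., Wu, Y., and Duvenaud, D. (2017). Sticking the landing: simple, lower-variance gradient estimators for variational inference. \emph{NeurIPS}.

Stein, M. (1987). Large sample properties of simulations using Latin hypercube sampling. \emph{Technometrics}, 29:143--151.

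Traub, J. F., Wasilkowski, G. W., and Wo\'zniakowski, H. (1988). \emph{Information-Based Complexity}. Academic Press.

Vyb\'iral, J. (2020). A variant of Schur's product theorem and its applications. \emph{Adv. Math.}, 368:107140.
\par\endgroup

\appendix
\section{Proof of main theorems}

We start with two facts that hold under Assumption~\ref{ass:post}. The second derivative of $U$ in direction $\delta=(u,v)$ is $\e\,(u+v\circ z)\tran\nabla^2V\,(u+v\circ z)$. This is at least $u\tran Hu+\sum_jH_{jj}v_j^2$ and at most $2\rho\,u\tran Hu+2\rho|v|^2$. Hence
\begin{align}\label{eq:hessU}
\|\delta\|^2\le\delta\tran\nabla^2U(\theta)\,\delta\le2\rho\|\delta\|^2.
\end{align}
It follows that $F$ is $1$-strongly convex in $\|\cdot\|$ and has a unique minimizer $\theta^*$. Stationarity and Gaussian integration by parts give $(\sigma_j^*)^{-2}=\e_{q_{\theta^*}}\partial_j^2V\in[1,\rho]$. Therefore $\theta^*\in\Theta$.

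\subsection{Proof of Theorem~\ref{thm:var}}\label{sec:pfvar}

The first lemma is a reverse log-Sobolev inequality.

\begin{lemma}\label{lem:fisher}
For $\theta\in\Theta$, let $r(x)=\nabla V(x)-(x-\mu)/\sigma^2$. Then
\[
\mathcal I:=\e_{q_\theta}|r|^2\le3\rho\bigl(F(\theta)+\sqrt{dF(\theta)}\bigr).
\]
\end{lemma}
\begin{proof}
Write $F=F(\theta)$. If $F=0$ then $r=0$, so assume $F>0$. The Jacobian $\nabla r$ is a difference of two symmetric matrices that lie between $0$ and $\rho I$. Its operator norm is thus at most $\rho$.

For $0<h\le1/(2\rho)$, the map $x\mapsto x-hr(x)$ is the gradient of a strongly convex function and is a diffeomorphism. Let $q'$ be the image of $q_\theta$ under it. By a change of variables, with $x\sim q_\theta$,
\[
0\le\KL(q'\,\|\,p)=F+\e\bigl(V(x-hr)-V(x)\bigr)-\e\log\det(I-h\nabla r).
\]
The middle term is at most $-h\,\e(r\tran\nabla V)+\rho h^2\mathcal I/2$. Since $-\log(1-t)\le t+t^2$ for $|t|\le1/2$,
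\[
-\e\log\det(I-h\nabla r)\le h\,\e\,\tr(\nabla r)+h^2\rho^2d.
\]
Integration by parts gives $\e\,\tr(\nabla r)=\e\bigl(r\tran((x-\mu)/\sigma^2)\bigr)$, so the terms linear in $h$ add to $-h\mathcal I$. Using $\rho h\le1/2$, we get $\frac34\mathcal I\le F/h+h\rho^2d$. The choice $h=\rho^{-1}\min(1/2,\sqrt{F/d})$ makes the right side at most $2\rho(F+\sqrt{dF})$.
\end{proof}

For a matrix $A$ with positive eigenvalues $\gamma_i$, put
\[
\psi(A)=\tr(A)-\log\det(A)-d=\sum_i(\gamma_i-1-\log\gamma_i).
\]
Every summand is nonnegative. Let $G$ be the matrix obtained from $\rho H$ by replacing each eigenvalue above $1$ by $1$.

\begin{lemma}\label{lem:G}
We have $\psi(G)\le2\Delta$, and $G/\rho\preccurlyeq H\preccurlyeq\nabla^2V(x)\preccurlyeq2\rho G$ for all $x$.
\end{lemma}
\begin{proof}
Write $q_{\theta^*}=\dnorm(\mu^*,\Sigma)$, where $\Sigma\preccurlyeq I$. Put $S=G^{-1}-I\succcurlyeq0$ and $q'=\dnorm(\mu^*,\Sigma+S)$. Adding independent $\dnorm(0,S)$ noise raises the mean of $V$ by at most $\frac12\tr(\rho HS)=\frac12\tr(I-G)$. It raises the entropy by
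\[
\tfrac12\log\det(I+S^{1/2}\Sigma^{-1}S^{1/2})\ge\tfrac12\log\det(I+S)=-\tfrac12\log\det G.
\]
Therefore $0\le\KL(q'\,\|\,p)\le\Delta-\psi(G)/2$.

The inequality $G\preccurlyeq\rho H$ holds by construction. Finally, averaging the inverses of the two upper bounds in Assumption~\ref{ass:post} gives
\[
(\nabla^2V)^{-1}\succcurlyeq\tfrac12\bigl((\rho H)^{-1}+\rho^{-1}I\bigr)\succcurlyeq\tfrac1{2\rho}\bigl((\rho H)^{-1}+I\bigr)\succcurlyeq\tfrac1{2\rho}G^{-1}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:strat}
Under Assumption~\ref{ass:pts}, both $n^{-1}\sum_iz_{ij}$ and $n^{-1}\sum_iz_{ij}^2$ have variance at most $16\ell^2/n^2$.
\end{lemma}
\begin{proof}
Each variance is $n^{-2}$ times the sum of the $n$ within-stratum variances of $t$ or $t^2$, for $t\sim\dnorm(0,1)$. Let $a=\Phi^{-1}(1-1/n)\le\sqrt{2\log n}$. The strata inside $[-a,a]$ contribute at most a quarter of the squared total variation over that interval. This is $a^2$ for $t$ and $a^4$ for $t^2$.

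A standard normal conditioned on a half line satisfies the Poincar\'e inequality with constant one (Brascamp and Lieb, 1976). So each outer stratum contributes at most $1$ for $t$, and at most $4\e(t^2\mid t>a)\le4(a^2+2)$ for $t^2$. The two sums are at most $a^2+2$ and $(a^2+4)^2$, and both are at most $16\ell^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Regard $r$ as a function of $z$, so that $\nabla V(\mu+\sigma\circ z)=z/\sigma+r$. Recall that $1\le\sigma_j^{-2}\le\rho$.

\emph{The scale gradient.} The integrand is $z^2/\sigma+z\circ r$. We apply Lemma~\ref{lem:strat} to the first part and bounded gain to the second, and get
\[
\e|\bar g_\sigma-\nabla_\sigma U|^2\le\frac{32\rho\ell^2d}{n^2}+\frac{2\Gamma}n\sum_j\e(z_j^2r_j^2).
\]
The function $\tilde r_j=r_j-\e r_j$ is $\rho$-Lipschitz in $z$. The Gaussian Poincar\'e inequality, applied to $\tilde r_j$ and then to $\tilde r_j^2$, gives $\e\tilde r_j^4\le5\rho^4$. Also $\e(z_j^41\{z_j^2>8\ell\})\le e^{-2\ell}\e(z_j^4e^{z_j^2/4})\le C/n^2$. Splitting at $z_j^2=8\ell$ and using Cauchy--Schwarz,
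\[
\e(z_j^2r_j^2)\le2(\e r_j)^2+2\e(z_j^2\tilde r_j^2)\le16\ell\,\e r_j^2+C\rho^2/n.
\]
The scale gradient thus contributes at most $C\Gamma(\ell\mathcal I/n+\rho^2\ell^2d/n^2)$.

\emph{The location gradient.} Let $(\lambda_i,e_i)$ be orthonormal eigenpairs of $H$. The contribution is $\sum_i\var(e_i\tran\bar g_\mu)/\lambda_i$. By the same decomposition, the terms with $\lambda_i\ge1/(2\rho)$ sum to at most
\[
2\rho\,\e|\bar g_\mu-\nabla_\mu U|^2\le2\rho\Bigl(\frac{32\rho\ell^2d}{n^2}+\frac{2\Gamma\mathcal I}n\Bigr).
\]
Each remaining index gives an eigenvalue of $G$ below $1/2$, which adds more than $0.19$ to $\psi(G)$. By Lemma~\ref{lem:G} there are at most $11\Delta$ such indices. For each of them, the Poincar\'e inequality gives
\[
\var(e_i\tran\nabla V)\le\e\,e_i\tran(\nabla^2V)^2e_i\le\rho\,\e\,e_i\tran\nabla^2V\,e_i\le\rho^2\lambda_i.
\]
Together they contribute at most $11\Gamma\rho^2\Delta/n$. Adding the bounds, and using Lemma~\ref{lem:fisher} and $\Delta\le F(\theta)$, proves the theorem.
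\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:pfupper}

\begin{lemma}\label{lem:qn}
Algorithm 1 updates $W$ at most $7\Delta$ times. If $T\ge128\rho^2(\Delta+1+\log\rho)$, then on exit $b=g+\nabla V(\mu+w)-\nabla V(\mu)$ satisfies
\[
b\tran H^{-1}b\le g\tran H^{-1}g/(256\rho^2).
\]
\end{lemma}
\begin{proof}
The formula for $b$ is preserved by each case. We have $y=Js$, where $J$ is an average of Hessians of $V$. Lemma~\ref{lem:G} then gives
\[
s\tran Gs\le\rho\,s\tran y\quad\text{and}\quad y\tran G^{-1}y\le2\rho\,s\tran y.
\]
We track $\psi(GW)$, which starts at $\psi(G)\le2\Delta$, and $Q=b\tran Wb$, which starts at $|g|^2$. Both updates keep $W$ positive definite.

In case (i), $\det W$ is halved and $Q$ does not increase. By Cauchy--Schwarz, $\tr(GW)$ falls by
\[
\frac{y\tran WGWy}{2y\tran Wy}\ge\frac{y\tran Wy}{2y\tran G^{-1}y}\ge\frac{\eta\,y\tran Wy}{s\tran y}>1.
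\]
So $\psi(GW)$ falls by more than $1-\log2>0.3$.

In case (ii), $\det W$ and $Q$ both double. The trace rises by $s\tran Gs/(\eta^2Q)<\rho\eta=1/4$. So $\psi(GW)$ falls by more than $\log2-1/4>0.3$.

In case (iii), $W$ is unchanged and $Q$ becomes
\[
Q-2s\tran y/\eta+y\tran Wy\le Q-s\tran y/\eta\le(1-\eta^2)Q.
\]

Since $\psi\ge0$, there are at most $2\Delta/0.3\le7\Delta$ updates. Because $\eta^2\le1/16$, on exit
\[
Q\le2^{7\Delta}e^{-\eta^2(T-7\Delta)}|g|^2\le e^{6\Delta-\eta^2T}|g|^2.
\]
The bound $\psi(GW)\le2\Delta$ makes every eigenvalue of $GW$ at least $e^{-1-2\Delta}$. Hence $H^{-1}\preccurlyeq\rho G^{-1}\preccurlyeq\rho e^{1+2\Delta}W$. Also $|g|^2\le\rho\,g\tran H^{-1}g$. Therefore
\[
b\tran H^{-1}b\le\rho^2e^{1+8\Delta-\eta^2T}g\tran H^{-1}g\le e^{-7}\rho^{-6}g\tran H^{-1}g.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $\theta=\theta_k$, $E_k=F(\theta_k)-\Delta$ and $\tau=1/(128\rho^2)$. The output of Algorithm 1 satisfies $Jw=-(\bar g_\mu-b)$ for an average Hessian $J$, with $H\preccurlyeq J\preccurlyeq\rho H$. (In Remark~\ref{rem:plain} this holds with $J=I$ and $b=0$.) Put $\tilde g=(\bar g_\mu-b,\bar g_\sigma)$ and $\zeta=\tilde g-\nabla U(\theta)$. Then $\theta_{k+1}$ minimizes
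\[
P(\theta')=U(\theta)+\tilde g\tran(\theta'-\theta)+2\rho\,(u\tran Ju+|v|^2)+(F-U)(\theta')
\]
over $\theta'=\theta+(u,v)\in\Theta$. The matrix $J$ depends on the sample. That causes no difficulty, because the inequalities up to \eqref{eq:step} hold for every realization.

Let $\delta=\theta_{k+1}-\theta$. From \eqref{eq:hessU} and $-\zeta\tran\delta\le\|\zeta\|_*^2/(4\rho)+\rho\|\delta\|^2$,
\[
F(\theta_{k+1})\le P(\theta_{k+1})+\|\zeta\|_*^2/(4\rho).
\]
We compare with $\theta'=\theta+t(\theta^*-\theta)$ for $t=1/(16\rho^2)$. Strong convexity gives $R^2:=\|\theta^*-\theta\|^2\le2E_k$. By convexity of $U$ and $F$,
\[
P(\theta_{k+1})\le P(\theta')\le F(\theta)-tE_k+t\|\zeta\|_*R+2\rho^2t^2R^2.
\]
Here $\|\zeta\|_*R\le E_k/4+2\|\zeta\|_*^2$ and $2\rho^2t^2R^2\le tE_k/4$. Thus
\begin{align}\label{eq:step}
E_{k+1}\le(1-4\tau)E_k+\|\zeta\|_*^2/(2\rho).
\end{align}

Now condition on $\theta_k$, and let $\mathcal V$ be the variance bounded in Theorem~\ref{thm:var}. The Hessian of $F$ in the unconstrained variable $\mu$ is at most $\rho H$, so $\nabla_\mu U\tran H^{-1}\nabla_\mu U\le2\rho E_k$. By Lemma~\ref{lem:qn},
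\[
\e(\|\zeta\|_*^2\mid\theta_k)\le2\mathcal V+\tau(2\rho E_k+\mathcal V).
\]
Substituting in \eqref{eq:step}, and using $2/\rho=256\rho\tau$, we get
\[
\e(E_{k+1}\mid\theta_k)\le(1-3\tau)E_k+256\rho\tau\mathcal V.
\]
Theorem~\ref{thm:var} with $F(\theta)=\Delta+E_k$ and $\ell/n\le M\le1$ gives
\begin{align*}
256\rho\mathcal V&\le M(\Delta+\sqrt{d\Delta})+ME_k+M\sqrt{dE_k}+M^2d\\
&\le M(\Delta+\sqrt{d\Delta})+2E_k+2M^2d.
\end{align*}
Hence $\e E_{k+1}\le(1-\tau)\e E_k+\tau\bigl(M(\Delta+\sqrt{d\Delta})+2M^2d\bigr)$. Iterating proves \eqref{eq:upper}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(a)}\label{sec:pfa}

In both parts we construct a random $V$. We show that for each deterministic algorithm, with probability at least $1/2$, the potential lies in the class and the gap is large. Averaging over the random seed then gives the claim for randomized algorithms. Notation introduced in this subsection and the next is local to each. We take $d$ to be sufficiently large.

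For a constant $C_1$ chosen in Step 1, set
\[
v=\frac D{20},\qquad\beta^4=C_1vd\log d,\qquad\omega^2=\frac{v}{\beta^2N},\qquad A=d\omega^2=\frac1N\sqrt{\frac{vd}{C_1\log d}}.
\]
The conditions on $D$ and $N$ give $2\le\beta\le d$, $d/\beta^2\ge c\log^{3/2}d$ and $1/d\le A=o(d)$.

Let $m\sim\dnorm(0,\omega^2I)$. Independently, let $\xi$ be a smooth centered Gaussian field on $\real^d$ with covariance $v\exp(-|x-x'|^2/(2\beta^2))$. Take a smooth $\chi:\real^d\to[0,1]$ that equals $1$ for $|x|\le d$ and $0$ for $|x|\ge2d$, with gradient of norm at most $C/d$ and Hessian of operator norm at most $C/d^2$. Define
\[
V(x)=\tfrac12|x|^2+\chi(x)Y(x),\qquad Y(x)=\xi(x)-m\tran x.
\]
Since $\e|m|^2=A$, we have $|m|^2\le d$ with probability $1-o(1)$.

\medskip\noindent\emph{Step 1: curvature.}
Write $\xi(x)=\sqrt v\,\xi_0(x/\beta)$, so that $\xi_0$ has spectral measure $\dnorm(0,I)$. For $j=0,1,2$, consider the Gaussian process $\partial_e^j\xi_0(y)$, indexed by $|y|\le2d$ and $|e|=1$. Its variance is at most $3$. Its mean squared increments are
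\[
\e\bigl|(z\tran e)^j\exp(\mathrm iz\tran y)-(z\tran e')^j\exp(\mathrm iz\tran y')\bigr|^2\le C(|y-y'|^2+|e-e'|^2),
\]
where $z\sim\dnorm(0,I)$. Its canonical metric therefore has bounded diameter and covering numbers at most $(Cd/t)^{2d}$ at radius $t$. Dudley's entropy bound gives $\e\sup|\partial_e^j\xi_0(y)|\le C\sqrt{d\log d}$.

By Markov's inequality, with probability at least $0.99$ the $j$th derivative of $\xi$ has operator norm at most $C\beta^{-j}\sqrt{vd\log d}$ on $|x|\le2d$, for $j=0,1,2$. Since $\beta\le d$, the Hessian of $\chi\xi$ then has norm at most $C/\sqrt{C_1}$ everywhere. Choose $C_1$ to make this at most $1/6$. The Hessian of $\chi(x)m\tran x$ has norm at most $C|m|/d$. So with probability at least $0.99-o(1)$,
\begin{align}\label{eq:curv}
\tfrac23I\preccurlyeq\nabla^2V(x)\preccurlyeq\tfrac43I\quad\text{for all }x.
\end{align}

\noindent\emph{Step 2: the point $\theta^\circ=(m,\mathbf1)$ fits well and is nearly stationary.}
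Fix $m$ with $|m|^2\le d$ and let $q=\dnorm(m,I)$. Then $p\propto qe^{-f}$, where $f=\chi\xi+f_0$ and $f_0(x)=(1-\chi(x))m\tran x$. Because $|f_0(x)|\le\sqrt d\,|x|1\{|x|>d\}$, Gaussian tail bounds give $\e_q(e^{|f_0|}-1)\le e^{-d}$.

We have $F(\theta^\circ)=\e_qf+\log\e_qe^{-f}$. Averaging over $\xi$ and applying Jensen's inequality to the logarithm,
\[
\e_\xi F(\theta^\circ)\le v/2+2e^{-d}\le v.
\]
Since $F\ge0$, Markov's inequality shows that $\Delta\le F(\theta^\circ)\le D$ with probability at least $0.95$.

Let $z=x-m$ and $\phi(z)=(z,z^2-\mathbf 1)\in\real^{2d}$. Integration by parts gives $\nabla F(\theta^\circ)=\e_q(\phi f)$. By Bessel's inequality, $|\e_q(\phi f_0)|^2\le2\e_qf_0^2\le4e^{-d}$. For independent standard normal $z$ and $z'$, Cauchy--Schwarz gives
\[
\e_\xi|\e_q(\phi\chi\xi)|^2\le v\,\bigl(\e(\phi(z)\tran\phi(z'))^2\bigr)^{1/2}\bigl(\e e^{-|z-z'|^2/\beta^2}\bigr)^{1/2}=v\sqrt{5d}\,(1+4/\beta^2)^{-d/4}.
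\]
This decays faster than any power of $d$, because $d/\beta^2\ge c\log^{3/2}d$. Thus $|\nabla F(\theta^\circ)|\le1/d$ with probability $1-o(1)$.

\medskip\noindent\emph{Step 3: the queries do not locate $m$.}
We now let $m$ be random again, and we do not condition on any of the events above. Give the algorithm $Y$ and $\nabla Y$ at its query points $x_1,\dots,x_N$, which we may take to be distinct. These values determine $V$ and $\nabla V$ there. They are linear functionals of the Gaussian pair $(m,\xi)$. By successive conditioning, the posterior of $m$ is the same as if the realized points had been fixed in advance (Traub et al., 1988).

Choose $k=\lceil d/2\rceil$ orthonormal vectors $e_1,\dots,e_k$ orthogonal to every $x_i$. Differentiating the covariance shows that the $k$ groups
\[
\bigl(e_l\tran m,\ \partial_{e_l}Y(x_1),\dots,\partial_{e_l}Y(x_N)\bigr)
\]
are mutually independent. They are also independent of the values $Y(x_i)$ and of the observed derivatives in directions orthogonal to all the $e_l$.

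Within a group, $\partial_{e_l}Y(x_i)=-e_l\tran m+\partial_{e_l}\xi(x_i)$. The noise has covariance matrix $(v/\beta^2)R=N\omega^2R$, where $R_{ij}=\exp(-|x_i-x_j|^2/(2\beta^2))$. So under the posterior the $e_l\tran m$ are independent Gaussians with variance
\[
\frac{\omega^2}{1+\mathbf1\tran R^{-1}\mathbf1/N}.
\]
We claim that $\mathbf1\tran R^{-1}\mathbf1\le N$ wherever the points lie. This follows from the inequality of Vyb\'iral (2020), and we include the short argument. The entrywise square root of $R$ is again a Gaussian kernel matrix. Hence $R_{ij}=(a_i\tran a_j)^2$ for some unit vectors $a_i\in\real^N$. For any $t\in\real^N$, the matrix $B=\sum_it_ia_ia_i\tran$ satisfies
\[
t\tran Rt=\tr(B^2)\ge\tr(B)^2/N=(\mathbf1\tran t)^2/N.
\]
Taking $t=R^{-1}\mathbf1$ proves the claim.

The posterior variances are therefore at least $\omega^2/2$. Shifting a centered isotropic Gaussian cannot increase the probability of a centered ball, so
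\[
\Pr(|\hat\mu-m|^2\le A/8)\le\Pr(\chi^2_k\le d/4)=o(1).
\]

\noindent\emph{Step 4: conclusion.}
With probability at least $0.9$, the conclusions of Steps 1 and 2 hold and $|\hat\mu-m|^2>A/8$. By \eqref{eq:curv}, $F$ is then $\frac23$-strongly convex in the Euclidean norm. Hence
\[
F(\hat\theta)-\Delta\ge F(\hat\theta)-F(\theta^\circ)\ge\tfrac16|\hat\theta-\theta^\circ|^2-\tfrac32|\nabla F(\theta^\circ)|^2\ge\frac A{48}-\frac3{2d^2}\ge\frac A{50}.
\]
Finally, replace $V(x)$ by $V(\sqrt{3/2}\,x)$. This changes neither divergences nor query counts, and it puts the Hessian between $I$ and $2I$. In the original coordinates the starting point is $(0,\sqrt{3/2}\,\mathbf1)$, which is within $C\sqrt d$ of $\theta^\circ$. The Hessian of $F$ is bounded on the segment between them, so $F(\theta_0)\le Cd\le d^6$. The rescaled potential lies in $\mathcal C(d,D)$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}(b)}\label{sec:pfb}

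Let $k=\lfloor D/C_2\rfloor$ for a constant $C_2\ge1$ chosen below. Since $1\le N\le cD$, taking $c$ small ensures that $k$ is large and $N+1\le k/50$. Let $S=XX\tran$, where $X$ is $k\times\nu$ with independent standard normal entries. We denote this law by $\mathcal W_k(\nu)$ and compare $\nu=k-1$ with $\nu=k$. Put
\[
H=\diag\bigl(2S/k+k^{-5}I_k,\ I_{d-k}\bigr),\qquad V(x)=\tfrac12x\tran Hx-x_1.
\]
Then $\min V=-(H^{-1})_{11}/2$. Also $F(\theta)$ is $V(\mu)$ plus a function of $\sigma$, so the gap is at least $V(\hat\mu)-\min V$.

\medskip\noindent\emph{The singular case $\nu=k-1$.}
The following hold with probability tending to one as $k\to\infty$. By standard Gaussian concentration, $S_{jj}\ge k/2$ for all $j$ and $S\preccurlyeq4.5kI$. So Assumption~\ref{ass:post} holds with $\rho=10$.

The product of the nonzero eigenvalues of $S$ is $\det(X\tran X)$. It is distributed as a product of independent $\chi^2_2,\dots,\chi^2_k$ variables. Its logarithm has mean at least $k\log k-Ck$ and variance at most $Ck$. By Chebyshev's inequality, $-\log\det H\le Ck$. Thus
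\[
\Delta=\tfrac12\Bigl(\sum_j\log H_{jj}-\log\det H\Bigr)\le C_2k\le D
\]
for a suitable $C_2$. Moreover $F(\theta_0)\le D+k^5/2+5k\le d^6$, so $V\in\mathcal C(d,D)$.

The null space of $S$ is a uniformly random line. The squared first coordinate of its unit vector therefore exceeds $k^{-2}$, which gives $\min V\le-k^3/2$.

\medskip\noindent\emph{The nonsingular case $\nu=k$.}
Here $1/(S^{-1})_{11}\sim\chi^2_1$. With probability tending to one, $(H^{-1})_{11}\le k^2$, and then $V\ge-k^2/2$ everywhere.

\medskip\noindent\emph{The two cases are hard to distinguish.}
Each query can be answered from one product of $S$ with a vector, and one more product gives $V(\hat\mu)$. We may assume that these $N+1$ vectors are orthonormal. In an orthonormal basis that begins with the first of them,
\[
S=\begin{pmatrix}a^2&a\,y\tran\\ a\,y&yy\tran+S'\end{pmatrix},
\]
where $a^2\sim\chi^2_\nu$, $y\sim\dnorm(0,I_{k-1})$ and $S'\sim\mathcal W_{k-1}(\nu-1)$ are independent. To see this, project the other rows of $X$ onto its first row. The first product reveals $(a,y)$. Later products reduce to products with $S'$, which is rotation invariant and independent of what has been seen.

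By induction, $V(\hat\mu)$ is a function, the same for both values of $\nu$, of independent variables $a_i^2\sim\chi^2_{\nu-i+1}$ and $y_i\sim\dnorm(0,I_{k-i})$ for $i\le N+1$. The second derivative of the log gamma function at $t\ge1$ is at most $2/t$, so $\KL(\chi^2_j\,\|\,\chi^2_{j+1})\le1/(2j)$ for $j\ge2$. The two joint laws thus have divergence at most $(N+1)/k\le1/50$. By Pinsker's inequality their total variation distance is at most $0.1$.

It follows that in the singular case $V(\hat\mu)\ge-k^2/2$ with probability at least $0.9-o(1)$. With probability above $1/2$, we then have $V\in\mathcal C(d,D)$ and a gap of at least $(k^3-k^2)/2\ge4D$.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:main}}\label{sec:pfcor}

For the upper bound, take $\Gamma=2$, $\rho=10$ and $T=\lceil128\rho^2(D+1+\log\rho)\rceil$. Let $n\ge2$ be the least integer with $M\le\varepsilon/(8\sqrt{dD})$. Since $1\le\sqrt{dD}/\varepsilon\le d$, we have $n\le C\sqrt{dD}\log(d)/\varepsilon$. The last two terms of \eqref{eq:upper} sum to at most $\varepsilon/4+\varepsilon^2/(32D)\le\varepsilon/2$. The first term is at most $\varepsilon/2$ for some $K\le C\log d$. The cost $K(n+T+1)$ is then as stated.

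For the lower bound, Theorem~\ref{thm:lower}(b) gives $N^*\ge cD$. If $N^*>d/2$, then $N^*\ge\sqrt{dD}/(2\varepsilon)$. Otherwise apply Theorem~\ref{thm:lower}(a) with $D'=\min(D,d/\log^4d)\ge D/\log^4d$, noting that $\mathcal C(d,D')\subseteq\mathcal C(d,D)$. This gives $\varepsilon\ge c\sqrt{dD}/(N^*\log^{5/2}d)$. Averaging the two lower bounds on $N^*$ completes the proof.\hfill$\square$

\end{document}
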